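# Tracy–Widom Fluctuations of the Cluster Boundary in Three-Dimensional Directed Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary of a supercritical directed percolation cluster in three dimensions is expected to have Kardar–Parisi–Zhang fluctuations. This is known when all horizontal bonds are open, a solvable case equivalent to the Bernoulli matching model of sequence alignment. We treat clusters with holes, for which no exact solution is known. We prove that the position of the boundary, $n$ layers above the source, fluctuates on the scale $n^{1/3}$ with the GUE Tracy–Widom law in two situations: in any given interior direction, when the horizontal bond probability is close enough to one; and in all directions close enough to the horizontal plane, whenever that plane is supercritical and not fully open. The second includes the isotropic model above the planar threshold. The probabilities and the direction stay fixed as $n\to\infty$.

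PACS numbers: 64.60.ah, 05.40.-a, 02.50.-r

---

Directed percolation is the basic model of a fluid spreading through a random medium. Direct the bonds of $\mathbb Z^3$ towards increasing coordinates. Open each horizontal bond with probability $q$ and each vertical bond with probability $p$, independently. A site is wet if an open path leads to it from the origin. An infinite wet cluster fills a cone whose boundary is a rough surface. For a site $(i,j,z)$ put $\xi=i-j$ and $\tau=i+j$. We locate the boundary in the direction $\xi/z=a$ by
$$D_n=\min\{i+j:\ (i,j,n)\text{ is wet},\ i-j=\lfloor an\rfloor\}.$$
The theory of Kardar, Parisi and Zhang [1] predicts fluctuations of order $n^{1/3}$.

The case $q=1$ is the anisotropic model of Rajesh and Dhar [2]. Its cluster has no holes, and its height satisfies
$$G(i,j)=\max[G(i-1,j),G(i,j-1)]+w_{ij}\tag{1}$$
with independent geometric variables $w_{ij}$. Johansson [3] proved that $G$ has Tracy–Widom fluctuations [4]. Majumdar and Nechaev [5] mapped this surface to the Bernoulli matching model and obtained the same law for alignments (see also [6]).

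For $q<1$ the recursion (1) fails, and the cluster is no longer determined by a height function. Approximation by a solvable model gives Tracy–Widom limits for last passage percolation in thin rectangles [7], but there the direction must approach an axis as the size grows. At fixed parameters the accumulated approximation error is of order $n$. To our knowledge, not even the exponent $1/3$ has been established in three-dimensional directed percolation with $p,q<1$.

Let $q_c\approx0.6447$ be the threshold of planar directed bond percolation. Our result is the following.

**Theorem.** *Fix $0<p<1$, and suppose that either*

*(a) $|a|<(1-p)/p$ and $q_0\le q\le1$, for a suitable $q_0=q_0(p,a)<1$; or*

*(b) $q_c<q<1$ and $a\ge a_0$, for a suitable $a_0=a_0(p,q)$.*

*Then there are constants $\mu$ and $\sigma>0$, depending on $p,q,a$, such that, conditionally on the cluster being infinite,*
$$\frac{\mu n-D_n}{\sigma n^{1/3}}\ \longrightarrow\ \chi$$
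*in law, where $\chi$ has the GUE Tracy–Widom distribution.*

The proof is a renormalization argument. We first show that the model is close to the directed landscape [8] over a long but finite range of scales. We then show that this distance contracts at larger scales, provided four numbers attached to the model equal those of the landscape. The landscape has four free parameters, which we use to match them. We compare models by Lindeberg's replacement method; comparison with a solvable evolution also underlies [9].

We begin with a lemma that removes the holes. Call a vertex *forward good* if its cluster within its own layer is infinite, and define *backward good* by reversing the bonds. We use three planar facts [10]: finite clusters have exponential tails; a set of $k$ sites in a row contains a good one except with probability $Ce^{-ck}$; and the edges of an infinite cluster move at speeds $\pm\alpha\neq0$, with exponential large deviation bounds. The constants $c,C$ may change from line to line. They are uniform as $q\to1$ in case (a) and as $a\to\infty$ in case (b).

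**Lemma 1.** *In a box of side $L$, the following holds outside an event of probability $CL^Ce^{-\ell^c}$. Let $v\to u$ and $u'\to v'$ be open paths. Suppose that $u'$ is in the layer of $u$ or the next one, $|\xi(u')-\xi(u)|\le2$, and $\tau(u')\ge\tau(u)+\ell$. Then $v+\mathbb N(1,1,0)$ is joined to $v'-\mathbb N(1,1,0)$.*

*Proof.* Put $m=\ell^{1/6}$. There is a forward good vertex $w$, reached from $v+\mathbb N(1,1,0)$, within distance $Cm^2$ of $u$ and between $0$ and $Cm$ layers below it. There are three cases.

- If the last $2m^2$ steps of $v\to u$ include $m$ consecutive horizontal steps in the last $m$ layers, the vertex starting them is good.
- If they include $m$ vertical steps, explore the cluster of the vertex preceding the last $m$ of these. In each fresh layer the first entry point is good with a fixed positive probability. Until a good point appears, all planar clusters met have diameter at most $m$.
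- If the path is shorter than $2m^2$, test $m$ points of the half-line, spaced $m$ apart.

Symmetrically we find a backward good $w'$ near $u'$.

Within one layer, a forward good vertex is joined to every backward good vertex with $\Delta\tau\ge m^4$ and $|\Delta\xi|\le m^3$. Indeed, the latter lies between the two edges, so its backward path meets the cluster. Also, every row segment of length $m$ contains an open vertical bond from a backward good to a forward good vertex. We can therefore climb from $w$ to $w'$ using a depth $O(m^5)<\ell$. Each assertion fails at a given place with probability at most $Ce^{-m^c}$. ∎

If $v=u$ is itself forward good, the connection starts at $v$.

We treat $z$ as time and introduce a position $x$ and a height $h$. In case (a), $x=\xi-az$ and $h=-\tau$. In case (b),
$$x=\frac\xi a-z,\qquad h=\frac{\xi-\alpha\tau}{\sigma_0\sqrt{a/\alpha}}-\frac\xi a-z,$$
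where $\sigma_0^2>0$ is the diffusivity of the planar right edge [11]. The time block $(s,t]$ consists of the layers $s+1,\dots,t$, and we use $z=s$ for its starting points.

A *profile* is a function $f:\mathbb R\to[-\infty,\infty)$ bounded above. Its *source* is the union of the half-lines $h\le f(x)$, each moved to the nearest lattice column. The *target* of a profile $g$ is defined likewise by $h\ge-g(x)$. Let $A_tf(y)$ be the greatest height reached over $y$ after time $t$, and let $A_t^*g$ be its backward analogue. Let $P_{A,t}(f,g)$ be the probability that the source is not joined to the target. We write $\langle f,g\rangle=\sup(f+g)$.

The directed landscape $\mathcal L(x,s;y,t)$ is the locally uniform limit of Brownian and of geometric last passage percolation [8,12], and $\mathcal L(0,0;0,1)$ has the law of $\chi$. It inherits from these models positive association, the quadrangle inequality, and independence over disjoint time intervals or disjoint vertical strips. Put
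$$\mathcal L_tf(y)=\sup_x[f(x)+\mathcal L(x,0;y,t)],\qquad P_{\mathcal L,t}(f,g)=\mathbb P(\langle\mathcal L_tf,g\rangle<0).$$
For $\theta=(\log\lambda,\log\nu,\beta,\gamma)$ define
$$\mathcal L^\theta(x,s;y,t)=\lambda\mathcal L(x/\nu,s;y/\nu,t)+\beta(y-x)+\gamma(t-s).$$
An affine change of $(x,h)$ turns $\mathcal L^\theta$ into $\mathcal L$ and preserves the half-lines. *Units of scale $t$* measure time, position and height in multiples of $t$, $t^{2/3}$ and $t^{1/3}$. They leave the law of $\mathcal L$ unchanged. In these units, the distance between two models is
$$\operatorname{dist}_t(X,X')=\sup_{f,g}\int_0^1|P_X(f,g+r)-P_{X'}(f,g+r)|\,dr,$$
the supremum being over profiles equal to $-\infty$ outside a window $[-W,W]$.

Consider first the limits $q\to1$ and $a\to\infty$, taken at a fixed number of layers.

**Lemma 2.** *There is $\theta_1$ such that, for every fixed $W$,*
$$\lim_{m\to\infty}\ \limsup\ \operatorname{dist}_m(A,\mathcal L^{\theta_1})=0,$$
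*where the inner limit is $q\to1$ in case (a) and $a\to\infty$ in case (b).*

*Proof.* In case (a) the inner limit is the model (1). The source is joined to the target exactly when the geometric passage time between them is at least $m-1$. The condition on $a$ says that the curve $2\sqrt{pij}+p(i+j)=1-p$ meets $i-j=a$ inside the quadrant. Locally uniform convergence in that direction [12] gives the claim, uniformly in $f,g$.

In case (b), disregard for a moment the terms $-z$ in $x$ and $-\xi/a-z$ in $h$. The rightmost infinite paths of one layer converge to the Brownian web [13]. Every long open path is part of an infinite one, apart from its last $O(\log a)$ steps. So one layer maps $f$ to the upper envelope of coalescing Brownian motions started below $f$.

For finitely many starting points this envelope has the law of
$$\sup_{x\le y}[f(x)+B(y)-B(x)],$$
with $B$ a Brownian motion. By planarity, a general source is squeezed between its finite subsets and the rational points of a small neighbourhood. This gives the same formula for every $f$, also along convergent sequences of sources, and locally uniformly to the right of the window. Normalized sources form a compact set, so the convergence is uniform in $f$.

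By Lemma 1, successive layers compose with vanishing loss. The inner limit is therefore Brownian last passage percolation with $m$ lines, and [8] applies. ∎

We now turn to fixed parameters. Let $\delta$ be small, and put
$$R=(\log1/\delta)^{C_0},\qquad W=\exp\sqrt{\log1/\delta},$$
with $C_0$ a large constant. We write $Y\lesssim Y'$ if $Y\le\delta^{-o(1)}Y'$. An error or probability is *negligible* if it is bounded by a sufficiently high fixed power of $\delta$. We discard polynomially many such errors without comment. The unit of time will always contain at least $\delta^{-N_0}$ layers, where $N_0$ is a large absolute constant. Hypotheses on dist are used only with window $W^{1/2}$, and the contraction below holds with window $W^2$. Bounded changes of coordinates therefore do no harm.

Replacing the wet set at an intermediate time by the source of its profile can only help a connection. By Lemma 1, lowering that source by $\ell$ can only hurt. Hence
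$$P_{A,t_1+t_2+t_3}(f,g)\approx\mathbb E\,P_{A,t_2}(A_{t_1}f,A^*_{t_3}g),\tag{2}$$
with independent profiles on the right. Here $\approx$ allows a negligible shift of $g$ and a negligible additive error. Both are negligible after integration over $r$. Translation invariance in $x$ and $h$ holds in the same sense. The variables $\langle A_{s+t}f,g\rangle$ and $\langle A_tA_sf,g\rangle$ are ordered and close in law, so they are also close pathwise.

We need two a priori bounds on a model $X$, stated in the units of a given scale with $\epsilon_0=10^{-3}$. Outside negligible events,
$$\Delta h\le R-(1-\epsilon_0)\min(\Delta x^2,|\Delta x|/\delta)\quad\text{for all open paths of duration at most }1,\tag{3}$$
$$X_1f(y)\ge f(x)-(1+\epsilon_0)(x-y)^2-R\quad\text{for given }x,y\text{ with }|x-y|\le1/\delta.\tag{4}$$
Beyond polynomial distance from the origin, $R$ in (3) is replaced by a power of the logarithm of that distance. The landscape satisfies (3) and (4). After subtraction of its parabola it also has spatial modulus $R|x-x'|^{1/2}$ at polynomial distances [8, Section 10].

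**Lemma 3.** *There are $\epsilon_*,W_*>0$ with the following property, for any fixed large $n_0$ and $\delta$ small in terms of $n_0$. Suppose that $\operatorname{dist}_m(A,\mathcal L)\le\epsilon_*$, with window $W_*$, for $n_0\le m\le2n$, and that $\operatorname{dist}_m(A,\mathcal L)\le\delta^{1/4}$ for $\delta^4n\le m\le2n$. Then (3) and (4) hold at scale $n$.*

*Proof.* For (3) we use a finite-box criterion of Hammersley's type. Work at a scale $m$, and divide $(x,h,t)$-space into cells of sides $1,1,\epsilon_0/100$.

Up to a constant factor, the probability of a path between two cells is bounded by a connection probability at fixed times, with heights relaxed by a constant. To see this, stop at the first layer where the second cell is reached. With probability bounded below, the next vertical bond is open and ends at a good vertex. By closeness, positive association and Lemma 1, that vertex continues with bounded loss to the fixed time two cells later, again with probability bounded below. Extend backwards in the same way.

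Cut a path whenever it leaves the box $\Delta t\le1$, $|\Delta x|\le S'$, $|\Delta h|\le S'^{3/2}$ around its last cutting cell. Weight a displacement by $e^\psi$, where
$$\psi=\Delta h\pm S\Delta x-(1+\epsilon_0)S^2\Delta t/4 .$$
The weighted sum of connection probabilities over all exit cells is at most $1/2$ if we choose $S$ large, then $S'$ large, then $\epsilon_*$ small. Indeed, for $\mathcal L$ the exits in time contribute $O(e^{-cS^2})$. The side and top exits are controlled by the tail $e^{-cu^{3/2}}$ above the parabola, and the bottom exits by their weight.

The van den Berg–Kesten inequality [14] now bounds by $Ce^{-u}$ the probability that a path from a given cell attains $\psi\ge u$. Take $m=(S/b)^3n$ for integers $S\le b\le2/\delta$. In units of scale $n$ this gives
$$\Delta h\le R/2-b|\Delta x|+(1+\epsilon_0)b^2/4,$$
and optimizing over $b$ gives (3).

For (4) we bootstrap the lower tail, as in [15]. Let $V_m$ be the positive part of the height lost from a half-line at $x$ to a point $y$ with $|x-y|\le2S$, at scale $m$. We claim that $\mathbb E\exp((V_m/b)^\zeta)\le2$, for a small fixed $\zeta$ and a constant $b=b(n_0)$. Splitting into $k$ blocks and using Lemma 1 gives, with independent $V^{(i)}$,
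$$\mathbb P(V_m>u)\le\mathbb P\Big(\sum_{i\le k}V^{(i)}>k^{1/3}u/4\Big)+C_ke^{-u^{2\zeta}}.$$
For a large fixed $k$, the claim at the smaller scales implies $\mathbb E\exp(2(V_m/b)^\zeta)\le C_k$. Closeness makes $\mathbb P(V_m>u_0)$ as small as we wish for a fixed $u_0$. Cauchy–Schwarz then restores the bound $2$.

For the initial scales $n_0\le m\le kn_0$ it suffices to treat one layer and glue. In case (a) the planar estimates above suffice. In case (b), the regeneration times of the right edge [11] are bounded by geometric sums of lifetimes of finite clusters. They have exponential tails, and so does the diffusively scaled edge, uniformly in $a$.

Finally, split a displacement $|x-y|>S$ into about $(|x-y|/S)^3$ blocks, each with displacement about $S$ in its own units. By closeness and the claim, the mean loss of a block is at most $1+\epsilon_0/2$ times its parabolic value. Bernstein's inequality for the truncated losses gives (4). ∎

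Let $\hat f$ be the least $1$-Lipschitz majorant of $f$. By (3), a path from source to target stays over the set $\{\hat f+\hat g\ge-3R\}$. If intervals $J$ at mutual distance at least $1$ cover this set, then
$$P_{X,1}(f,g)\approx\prod_JP_{X,1}(f|_J,g|_J).\tag{5}$$

For $\Lambda\ge W$, call $f$ *$\Lambda$-admissible* if
$$f(x)\le\Lambda-|x|/\Lambda,\qquad\sup_{|y-x|\le1}f(y)\ge-\Lambda(1+|x|).$$
By (3) and (4), only $|x|\le\Lambda^C$ matters for such profiles, and evolved profiles are $\Lambda^C$-admissible there. We modify profiles outside the relevant interval freely. Two profiles are *$\eta$-close* if their least $\eta^{-1}$-Lipschitz majorants differ by $O(\eta)$ on that interval. We always take $\eta\ge\delta$ and $\Lambda\le\delta^{-c}$.

The next two lemmas express the smoothing effect of the landscape.

**Lemma 4.** *Let $f,g$ be supported in an interval of length $w$, where $R\le w\le\delta^{-C}$, and put $V=\langle\mathcal L_1f,g\rangle$. Up to negligible errors:*

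*(i) $\mathbb P(V>r)\le2\,\mathbb P(V>r+w^{-C})$ for all $r$;*

*(ii) two such variables that can be coupled within $\eta$ are within $w^C\sqrt\eta$ in total variation.*

*Proof.* Normalize $\sup f+\sup g=0$, so that $|V|\le Cw^2$. In the Brownian model $V$ is a convex function of Gaussian variables. By Ehrhard's inequality [16], $\Gamma(r)=\Phi^{-1}(\mathbb P(V\le r))$ is concave, where $\Phi$ is the normal distribution function. This passes to the limit.

The event that $\mathcal L(x,0;y,1)\le-1$ for all $x\in[0,1]$ and all $y$ has positive probability. This holds on small boxes by continuity, and association combines the boxes. Use $Cw^3$ time slabs, and impose the rescaled event in every cell within distance $Cw$. Association gives $\mathbb P(V\le-Cw^2-1)\ge\exp(-w^C)$.

Concavity now yields $\Gamma'\le w^C$ on the relevant range, which proves (i). There the density $\Phi'(\Gamma)\Gamma'$ has variation at most $w^C$. Smoothing both laws at scale $\sqrt\eta$ proves (ii). ∎

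**Lemma 5.** *If $f,f'$ are $\Lambda$-admissible and $\eta$-close, and $\delta\le s\le1$, then the restrictions of $\mathcal L_sf$ and $\mathcal L_sf'$ to $[-\Lambda,\Lambda]$ are within $(\Lambda/s)^C\eta^c$ in total variation.*

*Proof.* By scaling, take $s=1$. Let $\epsilon$ be a small power of $\eta$. At time $1/2$, cover the relevant interval by cells $I_k$ of length $\epsilon^2$, separated by gaps of length $\epsilon^3$. Call a cell *simple* if the increments of $\mathcal L(\cdot,\frac12;y,1)$ on it are the same for all $|y|\le\Lambda$.

Condition on everything outside the time slab $[\frac12-\epsilon^6,\frac12]$. The variables
$$V_k=\sup_{x\in I_k}\big[\mathcal L_{1/2}f(x)+\mathcal L(x,\tfrac12;0,1)\big]$$
are then independent, since paths in the slab move much less than $\epsilon^3$. By Lemma 4(ii), their joint laws for $f$ and $f'$ are within $(\Lambda/\epsilon)^C\eta^c$. Those belonging to simple cells determine the output, unless some geodesic crosses a gap or a cell that is not simple.

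We bound this last probability by comparison with stationary profiles, as in [17]. Let $B_1,B_2$ be independent Brownian motions of variance $2$ and drifts $-\Lambda^C$ and $\Lambda^C$. Put
$$Q(x)=\sup_{y\le x}(B_2-B_1)(y)-(B_2-B_1)(x).$$
The pair $B^-=B_1$, $B^+=B_2+Q$ is jointly invariant under $\mathcal L$, up to additive constants [18]. By the quadrangle inequality, the increments of every backward profile lie between those of such a pair. Those of $\mathcal L_{1/2}f$ lie between those of an independent pair $U^\pm$.

If a geodesic crosses a cell with left end $x$, then $U^++B^+$ stays below its value at $x$, plus $R\epsilon$, on $[x-1,x]$. The same holds for $U^-+B^-$ on $[x,x+1]$. If the cell is not simple, then $B^+-B^-$ is not constant on it, so $Q(x)\le R\epsilon$.

These three events are independent, because $Q(x)$ is independent of the past increments of $B^+$ by Burke's theorem [19]. Each has probability at most $\Lambda^C\epsilon$, so the sum over cells is at most $\Lambda^C\epsilon$. For gaps, the first two events with $\epsilon^{3/2}$ in place of $\epsilon$ give the same bound. ∎

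We now compare two models. Let $\mathcal L'=\mathcal L^\theta$, and let $X$ be either $A$ or a landscape $\mathcal L^{\theta'}$, with $|\theta|,|\theta'|\le\delta^{1/3}$. In Lemmas 6–9 we assume that
$$\text{(3), (4) and }\operatorname{dist}_t(X,\mathcal L')\le d\text{ hold at all scales }t\in[\delta^{20},1],\tag{6}$$
where $\delta\le d\le\delta^{1/3}$. Write $\varphi_t=P_{X,t}-P_{\mathcal L',t}$ and $\|\varphi(f,g)\|=\int_0^1|\varphi(f,g+r)|\,dr$.

Call a $\Lambda$-admissible profile *$\Lambda$-regular* if its local suprema over intervals of length $\delta^{10}$ have modulus $\Lambda(|x-x'|+\delta^{10})^{1/2}$ for $|x-x'|\le1$.

**Lemma 6.** *If $f$ is $\Lambda$-admissible, $g$ is $\Lambda$-regular and $\delta^{10}\le t\le1$, then $\|\varphi_t(f,g)\|\le\Lambda^C(dt^{1/3}+\delta^3)$.*

*Proof.* Replace $X$ by $\mathcal L'$ one block at a time, starting at the end where $g$ is. The first block has length $\delta^{10}$. By (3), (4) and regularity, both models give values within $\Lambda^C\delta^{10/3}$ of a common number. This accounts for the term $\delta^3$.

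When a length $s$ has been replaced, take the next block of length $t'\asymp s/\Lambda^C$. Let $f'$ and $g'=\mathcal L_s'^*g$ be the profiles on its two sides. In units of scale $t'$, the modulus of the landscape gives
$$|g'(x)-g'(y)|\le R^C+|x-y|/2.$$
By (3) and (4), the integrand is negligible unless $r$ is within $R^C$ of $-\langle f',g'\rangle$. For such $r$, only points where $f'+g'$ is within $R^C$ of its maximum matter.

These points lie in $R^C$ intervals of length $R^C$. To prove this, expose all of $\mathcal L'$ except the slab of length $R^{C'}t'$ next to the block, with $C'$ large. Take the maxima of $f'+g'$ over the unit cells of this slab. They split into $R^C$ independent families, and the margin of nearness is smaller than the shift in Lemma 4(i). Fix a level and a family. If the expected number of maxima above the level is at most $R$, there are at most $10R$ of them. Otherwise, Lemma 4(i) shows that some maximum exceeds the level by twice the margin. A union bound over a grid of levels proves the assertion.

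By (5) and (6), the block costs $R^Cd\,t'^{1/3}$ in the original units. Summing over the blocks completes the proof. ∎

**Lemma 7.** *For $\Lambda$-admissible profiles, $\|\varphi_1(f,g)\|\le\Lambda^Cd$. If $f,f'$ are $\eta$-close and $g,g'$ are $\eta$-close, then*
$$\|\varphi_1(f,g)-\varphi_1(f',g')\|\le\Lambda^Cd\,\eta^c.\tag{7}$$

*Proof.* We first show that $X_sf$ is $\Lambda^C$-regular for $1/3\le s\le1$. Take a path attaining a local supremum near $y$, and let $b_T$ be its distance from $y$ at time $s-T$. Apply (3) to its last two pieces of duration $T$, and compare with (4) over the duration $2T$. Strict convexity of the parabola gives
$$b_T\le0.6\,b_{2T}+C\sqrt R\,T^{2/3}.$$
Since $0.6<2^{-2/3}$, iteration gives $b_T\le\Lambda^CT^{2/3}$ down to $T=\delta^{15}$. Restarting at time $s-T$, (4) reaches any given point within $T^{2/3}$ of $y$ with a further loss of at most $\Lambda^CT^{1/3}$. This proves regularity.

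By (2) and Lemma 6, we can therefore replace an initial or final piece of length $s\le1/2$ at cost $\Lambda^C(ds^{1/3}+\delta^3)$. Taking $s=1/2$ gives the first claim. For small $s$ we obtain, with this error,
$$\varphi_1(f,g)\simeq\mathbb E\,\varphi_{1-2s}(\mathcal L'_sf,\mathcal L_s'^*g).$$
By the first claim and Lemma 5, changing $(f,g)$ to $(f',g')$ changes the right side by at most $d(\Lambda/s)^C\eta^c$. Choose $s$ to be a small power of $\eta$. ∎

The factor $d$ in (7) is what makes second-order effects small. To use it we need a coupling.

**Lemma 8.** *Let $f$ be $\Lambda$-admissible and let $s\le\Lambda$ be an integer. Then $X_sf$ and $\mathcal L_sf$ can be coupled to be $\delta^c$-close outside an event of probability $\delta^c$.*

*Proof.* For $\mathcal L'$ this follows from the modulus of continuity. To compare $X$ with $\mathcal L'$, consider the vector with entries $V_k=\langle X_sf,g_k\rangle$, where $g_k(y)=-|y-y_k|/\eta$ and the $y_k$ have spacing $\eta^2$. Replace blocks of length $t\asymp d^{3/4}$, starting from the end.

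Condition on the other blocks, and let $f'$ and $g'_k$ be the adjacent profiles. The $g_k'$ are regular. So in both models $V_k$ is within $(\Lambda/\eta)^Ct^{1/3}$ of $\langle f',g_k'\rangle$.

Joint distribution functions of the $V_k$ are of the form $P_{X,t}(f',\max_k(g'_k-r_k))$. By Lemma 6, the joint moments of order at most three of the truncated variables differ by $(\Lambda/\eta)^Cd$. Take the indicator of any Borel set, smoothed by a Gaussian of width $\eta/R$. Taylor's formula bounds the total change in its expectation by
$$(\Lambda/\eta)^C(d+t^{4/3})/t\le(\Lambda/\eta)^Cd^{1/4}.$$
Strassen's theorem gives the coupling when $\eta$ is a small power of $\delta$. ∎

We can now define the four numbers. Let $f,g$ be independent Brownian motions of variance $2$. Put $u=-f-g$, $v=f-g$ and $H=R^2$. A *contact* begins when $u=H$ and ends when $u$ leaves $(-H,2H)$. Let $\Delta x$ be its length and $\Delta v$ the change of $v$.

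The weight $\omega_X$ of a contact is $P_{X,1}$ of the two profiles restricted to it and translated to a standard position. We set $\omega_X=0$ if the contact ends at $-H$, if $\Delta x>R^5$, or if $|\Delta v|>R^4$. Thus $\mathbb E\,\omega_X\le2/3$. Define
$$M(X)=\mathbb E\big[\omega_X\cdot(1,\Delta v,\Delta v^2,\Delta x)\big]\in\mathbb R^4 .$$

Up to a negligible error,
$$\mathbb E|\omega_X-\omega_{\mathcal L'}|\lesssim\operatorname{dist}_1(X,\mathcal L').\tag{8}$$
To see this, start $u$ at $H+r$ with $r\in[0,1]$, and run it for a length $2R^5$. With probability at least $1/R$, it reaches $H$ within length $1$ and stays above $H$ after a contact that ends at $2H$. On this event, (5) identifies the weight with $P_{X,1}$ of the whole piece. Integrating over $r$ gives (8). The same argument shows that negligible lattice shifts change the weights negligibly on average.

Let $\pi$ be the law of two-sided Brownian motion of variance $2$, with Lebesgue measure for its height. Under $\pi$, the pair $(F,\mathcal L_sF)$ has the same law as $(-\mathcal L_sF,-F)$. This is time reversal for the stationary exclusion process, passed to the limit in [20]. Consequently, if $F$ has density $\rho_0$ with respect to $\pi$, then $\mathcal L_sF$ has density
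$$f\mapsto\mathbb E\,\rho_0\big(-\mathcal L^\circ_s(-f)\big),\tag{9}$$
where $\mathcal L^\circ$ is an auxiliary landscape.

**Lemma 9.** *Let $F$ have density proportional to $\exp(-\kappa\max_{y\in Y}|F(y)-F_*(y)|)$ with respect to $\pi$, where $F_*$ is deterministic and $|Y|\le N\le1/\delta$. Let $G$ be independent and of the same type. Put $L=(\kappa R)^{-2}$, and let $L\le w\le1/\delta$. Let $f=\mathcal L_sF$ and $g=\mathcal L^*_{s'}G$ be independent evolutions, restricted to $[-w,w]$. Suppose that $f+g<-2H$ within $2L$ of $\pm w$, outside a negligible event. Then*
$$|\mathbb E\,\varphi_1(f,g)|\lesssim|M(X)-M(\mathcal L')|+dNw/L^3 .$$

*Proof.* Condition on the auxiliary landscapes in (9). The profiles $f,g$ are then independent, with a joint probability density $\rho$. Its logarithm is $\kappa$-Lipschitz in each profile for the supremum norm, because $\mathcal L^\circ_s$ is a contraction. This property survives integrating out the increments beyond an interval. So on intervals of length $O(L)$, off negligible sets, the increments have a density bounded above and below relative to Wiener measure. Their joint density with the height at one point is $O(\kappa)$.

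Let $\sigma_1<\sigma_2<\cdots$ be the starting points of the contacts, read from the left. By (4) and (5), $P_{X,1}(f,g)\approx\prod_k\omega_{X,k}$. Hence
$$\varphi_1\approx\sum_k\Big(\prod_{i<k}\omega_{X,i}\Big)\Xi_k,\qquad\Xi_k=(\omega_{X,k}-\omega_{\mathcal L',k})\prod_{i>k}\omega_{\mathcal L',i}.$$
We may restrict to $k\le R$, since each contact ends at $-H$ with probability bounded below.

Fix $k$ and write $\sigma=\sigma_k$. Let $\mathbb E_\sigma$ denote Brownian expectation given the path up to $\sigma$. Suppose that $R^{20}\le\ell\le L$ and that $b$ depends only on the path outside $(\sigma,\sigma+\ell)$. With $\Delta M=M(X)-M(\mathcal L')$, we claim that
$$|\mathbb E_\sigma[\Xi_kb]|\lesssim(|\Delta M|+d\ell^{-2})\,\mathbb E_\sigma\big[|b|;\ u>-H\text{ on }[\sigma+\ell,w]\big],\tag{10}$$
up to tails that are negligible for the functions $b$ used below.

To prove (10), put $\ell'=\ell/R^8$. Give each excursion from $2H$ to $H$ after the $k$th contact an independent clock, with a smooth density on $[\ell',2\ell']$. Stop when an excursion first outlasts its clock. The signed law of the stopping point $(x,u,v)$ is a convolution, in $(x,v)$, of three measures:

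1. the displacement in the $k$th contact, weighted by $\omega_X-\omega_{\mathcal L'}$;
2. the displacement in the intervening excursions and contacts, of mass at most $\sum_i(2/3)^i=3$;
3. the displacement in the last excursion.

The third has a smooth density, made of a Dirichlet heat kernel in $u$ and a Gaussian in $v$. Its derivative $\partial_x^i\partial_v^j$ has $L^1$ norm $\lesssim\ell^{-1/2-i-j/2}$. Expand it in the displacement of the first measure. The terms $1,\Delta v,\Delta v^2,\Delta x$ give $\Delta M$. By (8), the remainder has total variation $\lesssim d\ell^{-2}$.

Only $R$ excursions matter. The stopping point is therefore within $C\ell/R^7$ in $x$, and $C\sqrt\ell/R^2$ in $(u,v)$, of the state at $\sigma$. The free heat kernels from these two states to position $\sigma+\ell$ are comparable for displacements up to $R\sqrt\ell$. The remaining weights are bounded by the indicator in (10), and the claim follows.

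Let $\rho^{(\ell)}$ be $\rho$ evaluated after replacing $f,g$ on $[\sigma,\sigma+\ell]$ by their linear interpolations. Using dyadic $\ell$ from $\ell_0\asymp R^{20}$ to $L$, write
$$\rho=\rho^{(L)}+\sum_\ell\big(\rho^{(\ell)}-\rho^{(2\ell)}\big)+\big(\rho-\rho^{(\ell_0)}\big).$$
If $L<\ell_0$, the lemma follows from (8) alone. Otherwise apply (10) to each term but the last. For the last, take the supremum over the path in $(\sigma,\sigma+\ell_0)$ and use (8); this loses only a power of $R$. The terms containing $\Delta M$ sum to $\lesssim|\Delta M|$. The rest of the term $\rho^{(L)}$ is $\lesssim dL^{-2}$.

Consider a difference at scale $\ell$, and put $e=R\sqrt\ell$. It is at most $C\kappa e\rho$. It vanishes unless, for some $y\in Y$, the interval $[\sigma,\sigma+2\ell]$ contains a point within $Ce$ of the maximum of $\mathcal L^\circ(\cdot,0;y,s)-f$, or the analogous event holds for $g$. By symmetry we treat $f$.

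Let $x\in\ell\mathbb Z$ satisfy $\sigma\in[x,x+\ell]$, and put $I=[x,x+3\ell]$. On the event that contributes, $|u(x)|\le Ce$, and two further events occur:

- $E_1$: on $[x-L,x+L]$, the function $f+g$ stays below its value at $x$ plus $Ce$;
- $E_2$: the maximum of $\mathcal L^\circ-f$ over $I$ is within $Ce$ of its maximum over $[x-L,x+L]$.

The condition on $u(x)$ costs a factor $C\kappa e$, after which we may use Wiener measure for the increments. The event $E_1$ is decreasing in $f-f(x)$, and $E_2$ is increasing. By Harris's inequality,
$$\mathbb P(E_1\cap E_2)\le C(e^2/L)\,\mathbb P(E_2).$$

Moreover, $\sum_x\mathbb P(E_2)\lesssim w/L$. To see this, group the intervals $I$ into blocks of length $L/2$. Subtract from $f$ a bump of height $C'e$ on $I$, with ramps of length $e^2$. This Cameron–Martin shift has bounded norm, so it changes non-negligible probabilities by a factor $\delta^{o(1)}$. On $E_2$ it places the maximizer over the block within $e^2$ of $I$. Each point is that close to at most $R^C$ intervals, which proves the bound.

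The scale $\ell$ thus contributes
$$\lesssim d\ell^{-2}\,(\kappa e)^2\,\frac{e^2}{L}\,\frac{Nw}{L}\lesssim\frac{dNw}{L^3}.$$
There are logarithmically many scales. ∎

These estimates combine into a contraction.

**Proposition 10.** *There are $c,c_0>0$ with the following property. Assume (6) with $d,|\theta|,|\theta'|\le\delta^{1/2}$. If $X=A$, assume also the closeness required in Lemma 3 at scales up to $1$. Then for $1\le K\le\delta^{-c_0}$,*
$$\operatorname{dist}_K(X,\mathcal L')\lesssim K^{-c}d+K\,|M(X)-M(\mathcal L')| .\tag{11}$$

*Proof.* Replacing unit blocks one at a time, Lemma 7 gives the crude bound $\operatorname{dist}_s\lesssim s^Cd$ for $1\le s\le2K$. For small $c_0$ this is at most $\delta^{1/3}$. By Lemma 3, assumption (6) therefore holds at scale $K$, with $d$ replaced by
$$D=\max\big(d,\ \sup_{1\le s\le K}\operatorname{dist}_s\big).$$
We may take $K$ to be an integer, since replacing a leftover piece costs $\lesssim DK^{-1/3}$.

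Work first in units of scale $K$, with $f,g$ supported in $[-W^2,W^2]$. By monotonicity it suffices to consider $\sup f=0$ and $|\sup g|\le W^5$. Raising both profiles to the floor $-W^6(1+|x|)$ has a negligible effect and makes them $W^7$-admissible.

Let $F_*$ be the least $\eta^{-1}$-Lipschitz majorant of $f$. Sample $F$ as in Lemma 9, with $Y$ a grid of mesh $\eta^4$ on $[-W^C,W^C]$ and $\kappa=(W/\eta)^{C'}$. The $\pi$-measure of the profiles within $\eta/4$ of $F_*$ on $Y$ is at least $\exp(-(W/\eta)^C)$. So for large $C'$, the profile $F$ is $\eta$-close to $f$ outside a negligible event. Choose $G$ likewise.

We continue $F$ and $G$ by the floor outside the grid. By (3), this does not change their evolutions on the relevant interval, near whose ends their sum is very negative. By (7), replacing $(f,g)$ by $(F,G)$ costs $\lesssim D\eta^c$.

Now return to units of scale $1$ and telescope:
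$$\mathbb E\,\varphi_K(F,G)\approx\sum_{j=0}^{K-1}\mathbb E\,\varphi_1(X_jF,\ \mathcal L'^*_{K-1-j}G).$$
By Lemmas 7 and 8, both outer evolutions can be replaced by $\mathcal L$, at total cost $\lesssim K^C\delta^cd$. Lemma 9 then applies with $N\lesssim\eta^{-4}$, $w\lesssim K^{2/3}$ and $L\gtrsim\eta^CK^{2/3}$. Altogether,
$$\operatorname{dist}_K\lesssim D\eta^c+DK^{-1/3}+d\eta^{-C}K^{-1/3}+K^C\delta^cd+K|\Delta M|.$$

Choose $\eta$ to be a small power of $1/K$, and choose $c_0$ small. The right side is then $\lesssim K^{-c}D+K|\Delta M|$. For any fixed $\epsilon>0$, apply this at all scales between $\delta^{-\epsilon}$ and $K$, and use the crude bound below $\delta^{-\epsilon}$. It follows that $D\lesssim d+K|\Delta M|$, which gives (11). ∎

It remains to match the four numbers.

**Lemma 11.** *Fix a small $\epsilon>0$ and put $\varrho=\delta^{1-\epsilon}$. If $A$ satisfies (3), (4) and $\operatorname{dist}_1(A,\mathcal L)\le\delta$, there is $\theta$ with $M(\mathcal L^\theta)=M(A)$, $|\theta|\lesssim\varrho$, and*
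$$\operatorname{dist}_s(\mathcal L^\theta,\mathcal L)\lesssim\max(1,s^{2/3})\,\varrho\qquad(s\le\delta^{-c_0}).$$

*Proof.* The variance of a point-to-point value, together with its means at displacements $0,\pm1$, determines $\theta$. Hence $|\theta-\theta'|\lesssim\operatorname{dist}_s(\mathcal L^\theta,\mathcal L^{\theta'})$ in units of scale $s$, up to a negligible error. Conversely, the distance is Lipschitz in $\lambda,\beta,\gamma$, with constant $\lesssim1$, because these parameters act pathwise. The distance caused by changing $\nu$ is continuous in $\nu$ and independent of the scale.

Let $b$ be the least value of $|\log\nu|$ for which this last distance equals $\varrho$. Consider the box
$$\mathcal B=\{\theta:\ |\log\nu|\le b,\quad|\log\lambda|,|\beta|,|\gamma|\le\varrho\}.$$
All its points satisfy the stated bounds.

If $\theta,\theta'\in\mathcal B$ and $\theta-\theta'\in\partial\mathcal B$, the preceding remarks give $\operatorname{dist}_K(\mathcal L^\theta,\mathcal L^{\theta'})\gtrsim\varrho$, with window $W^2$. Apply (11) with $K$ an arbitrarily small power of $1/\delta$. It gives $|M(\mathcal L^\theta)-M(\mathcal L^{\theta'})|\gtrsim\varrho$. Therefore the continuous homotopy
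$$\theta\mapsto M(\mathcal L^{\theta/(1+s)})-M(\mathcal L^{-s\theta/(1+s)}),\qquad0\le s\le1,$$
has modulus $\gtrsim\varrho$ on $\partial\mathcal B$. At $s=1$ it is odd, so by Borsuk's theorem its degree is nonzero. The image at $s=0$ thus contains a ball of radius $\gtrsim\varrho$ about the origin. By (8), that ball contains $M(A)-M(\mathcal L)$. ∎

*Proof of the Theorem.* Take $c\le1/3$ in (11). Put $\epsilon=cc_0/20$, and fix $\iota>0$ much smaller than $c\,c_0\epsilon/N_0$. Define
$$\delta_{j+1}=\delta_j^{1+\iota},\qquad n_{j+1}=\lceil n_j\delta_j^{-c_0/3}\rceil .$$
We construct parameters $\theta_j$ satisfying
$$\operatorname{dist}_m(A,\mathcal L^{\theta_j})\le\delta_j\qquad(n_j\le m\le n_{j+1}),\tag{12}$$
$$\operatorname{dist}_m(\mathcal L^{\theta_{j+1}},\mathcal L^{\theta_j})\le\delta_j^{1-2\epsilon+c\epsilon/2}\qquad(m\le n_{j+1}).\tag{13}$$

Choose $n_0$ large, then $\delta_1$ small, then $n_1\ge\delta_1^{-N_0}$ large. Finally choose $q_0$ or $a_0$. By Lemma 2, the distance to $\mathcal L^{\theta_1}$ is at most $\epsilon_*/2$ on $[n_0,n_2]$, with window $W_*$, and at most $\delta_1$ on $[\delta_1^{30}n_1,n_2]$. Only finitely many scales are involved. From now on $p,q,a$ are fixed.

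Suppose that $\theta_1,\dots,\theta_j$ have been constructed, and write $\delta=\delta_j$. The interval $[\delta^{30}n_j,n_j]$ meets $O(1/c_0)$ earlier ranges. By (12), (13) and the choice of $\iota$, the distance from $A$ to $\mathcal L^{\theta_j}$ on it is much smaller than $d=\delta^{1-2\epsilon}$. At all earlier scales above $n_0$ it is at most $\epsilon_*$. Also $n_j\ge\delta^{-N_0}$. Hence Lemma 3 applies.

Normalize $\theta_j=0$ and $n_j=1$, and take $\theta_{j+1}$ from Lemma 11. Proposition 10 gives
$$\operatorname{dist}_s(A,\mathcal L^{\theta_{j+1}})\lesssim s^{-c}d\qquad(1\le s\le\delta^{-c_0}).$$
For $s\ge\delta^{-c_0/3}$ this is at most $\delta^{1+\iota}$, which is (12) for $j+1$. For $1\le s\le n_{j+1}/n_j$, Lemma 11 and the triangle inequality give
$$\operatorname{dist}_s(\mathcal L^{\theta_{j+1}},\mathcal L^{\theta_j})\lesssim\min\big(s^{2/3}\delta^{1-\epsilon},\ s^{-c}d+\delta\big).$$
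Using the first bound for $s\le\delta^{-\epsilon}$ and the second beyond it proves (13) on this range. Lemma 11 covers $s\le1$. This completes the induction.

The bounds (13) are summable. So $\theta_j$ converges to some $\theta_\infty$, and for every fixed window
$$\operatorname{dist}_m(A,\mathcal L^{\theta_\infty})\longrightarrow0\qquad(m\to\infty).\tag{14}$$
Take $f$ and $g$ supported at single points. This proves the Tracy–Widom limit for $D_n^{(k)}$, the version of $D_n$ whose source is the half-line $(0,0,k)+\mathbb N(1,1,0)$, for each fixed $k$.

Let $E_k$ be the event that the cluster of the origin contains a forward good vertex below layer $k$ and within distance $k$. By the exploration in Lemma 1, the events $E_k$ increase almost surely to the event that the cluster is infinite. On $E_k$, the gluing argument gives, with probability tending to one,
$$D_n^{(0)}\le D_n\le D_n^{(k)}+o(n^{1/3}).$$
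It also gives $D_n^{(0)}\le D_n^{(k)}+o(n^{1/3})$ without conditioning. These two variables have the same limit law, so their difference is $o(n^{1/3})$ in probability. Since $D_n^{(k)}$ is independent of $E_k$, letting $n\to\infty$ and then $k\to\infty$ proves the theorem. ∎

As a check, the powers of $K$ in the argument are the expected ones. In (10), a mismatch in the first component of $M$ carries a factor $\ell^{-1/2}$ and one in the second a factor $\ell^{-1}$. Summed over $K$ blocks at $\ell=K^{2/3}$, these grow like $K^{2/3}$ and $K^{1/3}$, as a change of velocity and a tilt do. The other two components are marginal, as $\lambda$ and $\nu$ are. The remainder is of order $K^{-1/3}$, the size of the leading finite-time correction in solvable growth models [21].

The Tracy–Widom law shared by the Bernoulli matching model and anisotropic directed percolation thus does not depend on the recursion (1). It survives a positive density of closed horizontal bonds, and it occurs in isotropic three-dimensional directed percolation. The constants $\mu,\sigma$ and the thresholds $q_0,a_0$ are not explicit. The remaining directions, and the case $q\le q_c$, are not covered here.

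**References**

[1] M. Kardar, G. Parisi and Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986).

[2] R. Rajesh and D. Dhar, Phys. Rev. Lett. **81**, 1646 (1998).

[3] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[4] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[5] S. N. Majumdar and S. Nechaev, arXiv:q-bio/0410012.

[6] A.-L. Basdevant and L. Gerin, arXiv:1805.09136.

[7] J. Baik and T. Suidan, Int. Math. Res. Not. **2005**, 325; T. Bodineau and J. Martin, Electron. Commun. Probab. **10**, 105 (2005).

[8] D. Dauvergne, J. Ortmann and B. Virág, Acta Math. **229**, 201 (2022).

[9] J. Quastel and S. Sarkar, J. Amer. Math. Soc. **36**, 251 (2023).

[10] R. Durrett, Ann. Probab. **12**, 999 (1984).

[11] T. Kuczek, Ann. Probab. **17**, 1322 (1989).

[12] D. Dauvergne and B. Virág, arXiv:2104.08210.

[13] A. Sarkar and R. Sun, Electron. J. Probab. **18**, no. 21 (2013).

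[14] J. van den Berg and H. Kesten, J. Appl. Probab. **22**, 556 (1985).

[15] S. Ganguly and M. Hegde, Probab. Theory Relat. Fields **186**, 221 (2023).

[16] A. Ehrhard, Math. Scand. **53**, 281 (1983).

[17] E. Cator and L. P. R. Pimentel, Stoch. Process. Appl. **125**, 538 (2015).

[18] O. Busani, T. Seppäläinen and E. Sorensen, Ann. Probab. **52**, 1 (2024).

[19] N. O'Connell and M. Yor, Stoch. Process. Appl. **96**, 285 (2001).

[20] K. Matetski, J. Quastel and D. Remenik, Acta Math. **227**, 115 (2021).

[21] P. L. Ferrari and R. Frings, J. Stat. Phys. **144**, 1123 (2011).
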